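# Lower Bounds on Closed Forms for the Full-CSI Capacity of Marčenko–Pastur MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akrout and Heath express the signal-to-noise ratio (SNR) and the waterfilling capacity of the large square independent and identically distributed (IID) multiple-input multiple-output (MIMO) channel through one angle. They remark, without proof, that no elementary formula in the SNR exists. This letter shows how far their formula can be improved. Call a function *explicit* if it is built in finitely many steps from algebraic operations, solutions of linear differential equations, and inverses of integrals of algebraic functions. Polylogarithms, Meijer $G$-functions and the Lambert $W$ function are explicit. Consider a large Rayleigh channel of any aspect ratio whose transmit correlation has finitely many distinct eigenvalues, on any SNR interval where the waterfilling cutoff lies inside the limiting spectrum. We prove that its capacity is never explicit. If first-order algebraic differential equations may also be solved, the capacity can be obtained exactly when the channel is square and uncorrelated. No other channel in this family therefore has a single-angle formula of the same kind. Both results rest on a complete solvability criterion for algebraic spectral densities. For finite IID Rayleigh arrays under a long-term power constraint the roles are reversed: every non-square capacity is explicit, while first-order equations do not suffice for any square one.

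## I. Introduction

### A. Motivation and prior work

With full channel state information at the transmitter (CSIT), the capacity of a MIMO link is obtained by waterfilling over the channel eigenvalues [1]. For large non-square IID channels it is elementary once the SNR is high enough to power every nonzero eigenmode [2]. When the cutoff lies inside the spectrum, the known formulas are parametric. Dai, Liu, Lau and Rider evaluate truncated Marčenko–Pastur integrals at every aspect ratio [3]. Their fraction of active modes involves one angle in the square case and two otherwise. Akrout and Heath give the square capacity curve in terms of one angle and a Clausen function [4]. They state that the angle cannot be removed by elementary means, and suggest that their substitution carries over to other laws with a hard edge. At finite size, the capacity under a long-term power constraint is also given through an implicit cutoff [5], [6].

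Two questions remain. Can standard special functions remove the parameter? Which other channels have a single-angle formula?

The closest impossibility results concern particular equations. Kepler's equation, Lambert's equation and $\tan w-w=x$ have no elementary solution [7]–[9]. Jaoui and Kirby develop criteria for a function to be implicitly elementary [9]. The square cutoff *is* implicitly elementary, and we admit the solutions of all three equations as building blocks, so a different obstruction is needed.

We use the differential forms of Ax and Rosenlicht [10], [11]. Ruling out chains of first-order equations by a transcendence-degree argument is also an established idea [12]. Lemma 2 below is in the spirit of the de Franchis theorem and of the classification of autonomous equations by curves with a differential form [13].

### B. Contributions

The results are as follows.

- For an algebraic spectral density, we give necessary and sufficient conditions for the capacity to be explicit, and for it to be first-order solvable (Proposition 3).
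- For large Rayleigh channels with finitely many distinct transmit-correlation eigenvalues and the cutoff inside the spectrum, the capacity is never explicit. It is first-order solvable only in the square uncorrelated case (Proposition 5). Only that case has a single-angle formula (Corollary 6).
- For any compactly supported spectrum with an algebraic Stieltjes transform, every band contains a range of cutoffs on which the capacity is not explicit (Proposition 7).
- We settle both solvability questions for every finite IID Rayleigh array under a long-term power constraint (Proposition 8).

### C. Outline

Section II fixes the model and the meaning of a closed form. Section III proves the criterion. Section IV applies it to large channels, Section V treats finite arrays, and Section VI concludes.

## II. Background on full-CSI capacity and closed forms

The derivative of the capacity in the SNR is the cutoff eigenvalue, so a formula for one gives a formula for the other. This section records that relation, defines the admissible formulas, and recalls the algebraic tools.

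### A. System model

Let $\mathbf H=\mathbf W\boldsymbol\Theta^{1/2}$, where $\mathbf W$ is $N_{\rm r}\times N_{\rm t}$ with IID $\mathcal{CN}(0,1/N_{\rm r})$ entries. The correlation matrix $\boldsymbol\Theta$ has $p$ fixed distinct eigenvalues $1/\tau_1,\dots,1/\tau_p>0$. Their multiplicities, divided by $N_{\rm r}$, tend to $\beta_1,\dots,\beta_p>0$. The aspect ratio is $\beta=\sum_i\beta_i$, and the channel is *uncorrelated* if $p=1$. The noise has unit variance and the total transmit power is $xN_{\rm r}$. We call $x$ the SNR.

The spectrum of $\mathbf H\mathbf H^*$ converges to a compactly supported law $\mu$. Its Stieltjes transform $s(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$ satisfies [14]

$$
z=Z(s),\qquad Z(s)=-\frac1s+\sum_{i=1}^p\frac{\beta_i}{s+\tau_i}.\tag{1}
$$

### B. Full-CSIT waterfilling solution

Let $\mu$ be any finite measure on $[0,\infty)$ with a finite first moment. For a cutoff $t>0$, put

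$$
m(t)=\int_{\lambda>t}d\mu(\lambda),\qquad n(t)=\int_{\lambda>t}\frac{d\mu(\lambda)}{\lambda}.
$$

Waterfilling gives [2]

$$
x=\frac mt-n,\qquad \mathsf C=\int_{\lambda>t}\log\frac\lambda t\,d\mu(\lambda).\tag{2}
$$

When $t$ lies in a gap below the top of the spectrum, $m$ and $n$ are constant and $\mathsf C=m\log(x+n)+\text{const}$. The known non-square formulas are of this type.

We study the other regime. A *bulk interval* is an open interval $J\subset(0,\infty)$ on which $\mu$ has a positive analytic density $f$. There $dx/dt=-m/t^2$ and $d\mathsf C/dt=-m/t$. With a prime denoting $d/dx$,

$$
\mathsf C'=t,\qquad t'=-\frac{t^2}{m},\qquad m'=-f(t)\,t',\qquad n'=-\frac{f(t)}t\,t'.\tag{3}
$$

### C. Two classes of closed forms

Take a small complex disc centered at an SNR whose cutoff lies in $J$. Let $\mathbb U$ be the algebraic closure of the field of meromorphic functions on the disc. The derivation $d/dx$ extends uniquely to $\mathbb U$, with constants $\mathbb C$. A subfield $K\subset\mathbb U$ is *admissible* if it contains $\mathbb C(x)$, is algebraically closed, and is stable under $d/dx$.

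A *tower* is a finite chain of admissible fields starting at the algebraic closure of $\mathbb C(x)$. Each step adjoins one of the following to the current field $K$ and takes the algebraic closure.

- *Linear step:* the entries of an invertible matrix $\mathbf Y$ with $\mathbf Y'=\mathbf B\mathbf Y$, where $\mathbf B$ has entries in $K$.
- *Inversion step:* an element $w$ with $h(w)w'\in K$, where $h(w)\ne0$ is algebraic over $\mathbb C(w)$.
- *First-order step:* an element $w$ such that $w'$ is algebraic over $K(w)$.

The capacity is **explicit** on $J$ if, for some disc, it lies in a tower of linear and inversion steps. It is **first-order solvable** on $J$ if the same holds with linear and first-order steps. Inversion steps are first-order steps, so the second class contains the first. Since the disc is arbitrary, a negative result also excludes piecewise formulas.

Linear steps provide integration, elementary functions and polylogarithms, as well as Bessel, hypergeometric and Meijer $G$-functions with fixed parameters. Inversion steps provide elliptic functions, the Lambert $W$ function (take $h=1+1/w$), its fixed-parameter generalizations [15], and the solution of Kepler's equation at fixed eccentricity. All of these may be nested to any finite depth.

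To let the parameters of the last two equations depend on the SNR, we use one more special first-order step.

- *Lambert–Kepler step:* an element $w$ with $P(w)'/P(w)=Q(w)'$. Here $P$ and $Q$ are rational functions over $K$, and $P$ is nonconstant. At most one pole of $Q$, counting infinity, is neither a zero nor a pole of $P$.

This step solves $\log P(w)=Q(w)$. Generalized Lambert equations have $Q=-w$. Kepler's equation has $P=w$ and $Q=k_0+k_1(w-1/w)$.

### D. Differentials

For admissible $K$, let $\Omega_K$ be the space of Kähler differentials of $\mathbb U$ over $K$. Thus $dk=0$ for $k\in K$, and in particular $dx=0$. The rule

$$
D(a\,db)=a'\,db+a\,d(b')
$$

defines an operator on $\Omega_K$ [10], [11]. A form is *horizontal* if $D$ annihilates it. We use four standard facts.

**(D1)** The forms $du_1,\dots,du_r$ are linearly independent if and only if $u_1,\dots,u_r$ are algebraically independent over $K$.

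**(D2)** If $\eta\neq0$ and $c\eta$ are both horizontal, then $c\in\mathbb C$, because $D(c\eta)=c'\eta$.

**(D3)** If $h$ is algebraic over $\mathbb C(w)$, then $D(h\,dw)=d(hw')$, by the chain rule.

**(D4)** Let $w\notin K$ and let $h$ be algebraic over $\mathbb C(w)$. If $h\,dw=dv$ in $\Omega_K$, then $h$ has a primitive in $w$ that is algebraic over $\mathbb C(w)$.

For (D4), note that $v$ is algebraic over $K(w)$ by (D1). Averaging its conjugates puts it in $K(w,h)$. Write it with a monic denominator in $K[w]$, and specialize its finitely many coefficients to $\mathbb C$ by the Nullstellensatz.

Below, calling $f$, $m$ or $n$ *algebraic* means algebraic over $\mathbb C(t)$.

## III. Solvability for an algebraic density

A tower that contains the capacity must produce the cutoff at some step. This section shows that the step can be taken to have transcendence degree one, and determines when such a step exists.

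### A. Removing the linear steps

Let $\mathbb E$ be the smallest admissible field containing $t$. By (2) and (3), it contains $m$ and $n$. A *critical step* is a first-order step from an admissible field $K$ with $t\notin K$ to one containing $t$. At a critical step, (D1) shows that any two forms built from elements of $\mathbb E$ are linearly dependent in $\Omega_K$.

**Lemma 1 (Critical step).** *Assume that $m$ is not algebraic. Let $\mathcal H$ be a set of closed forms over $\mathbb C$ built from elements of $\mathbb E$. Assume that, for every admissible $K$, these forms are horizontal in $\Omega_K$, and that they all vanish there only if $t\in K$. If a tower contains $\mathsf C$, then there is a critical step which is either an inversion step or one of the steps of the tower other than its linear steps.*

*Proof.* The tower contains $t=\mathsf C'$. Its first field does not contain $t$, since otherwise $x$ and $m=-t^2\,dx/dt$ would be algebraic in $t$. Consider the step at which $t$ first appears. We are done unless it is a linear step, with $L=K(\mathbf Y)$.

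We use the following facts from Picard–Vessiot theory [16, Ch. 1]. Since $K$ is algebraically closed, the Galois group $G$ of $L/K$ is a connected linear algebraic group. Its Lie algebra $\mathfrak g$ acts on $L$ by $K$-derivations commuting with $d/dx$. If $L_0$ is the fixed field of $[G,G]$, then $[\mathfrak g,\mathfrak g]$ spans over $L$ all derivations of $L$ that vanish on $L_0$. The group of $L_0/K$ is connected and commutative, so $L_0$ is obtained from $K$ by adjoining integrals and exponentials of integrals.

Extend the derivations in $\mathfrak g$ to the algebraic closure of $L$, which contains $\mathbb E$. For $\omega\in\mathcal H$ and $\xi\in\mathfrak g$, we have $\omega(\xi)'=(D\omega)(\xi)=0$. Hence $\omega(\xi)\in\mathbb C$. Since $\omega$ is closed,

$$
\omega([\xi_1,\xi_2])=\xi_1\big(\omega(\xi_2)\big)-\xi_2\big(\omega(\xi_1)\big)=0.
$$

Every form in $\mathcal H$ therefore vanishes over the algebraic closure of $L_0$, so that field contains $t$. It is reached from $K$ by inversion steps with $h=1$ or $h=1/w$, and one of them is critical. ∎

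### B. The obstacle to inversion

The power constraint will lead to a form $(x-A(y))\,dy$, which depends on the SNR. An inversion step supplies a form $h(w)\,dw$, which does not. The next lemma determines when a change of variable can identify the two.

**Lemma 2 (Rigidity).** *Let $K$ be admissible and $y\notin K$. Let $A$ be algebraic over $\mathbb C(y)$, with no algebraic primitive in $y$. Suppose that*

$$
\omega:=(x-A)\,dy=h(w)\,dw\quad\text{in }\Omega_K,
$$

*where $h(w)$ is algebraic over $\mathbb C(w)$. Then $A=\gamma+\alpha/(y-y_0)$ for complex constants $\gamma$, $y_0$ and $\alpha\ne0$.*

*Proof.* We first descend $\omega$ to a complex curve. By (D1), $w$ lies in the algebraic closure $M$ of $K(y)$, and $w\notin K$. Let $\partial_0$ and $\partial$ be the derivations of $M$ that agree with $d/dx$ on $K$ and satisfy $\partial_0y=0$ and $\partial w=0$. They act on forms by the same rule as $D$. With $v=\partial y$,

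$$
0=\partial(h\,dw)=\partial\omega=dy+d\big((x-A)v\big).
$$

Hence $(x-A)v=u-y$ for some $u\in K$. It follows that $\partial$ preserves $F=K(y,A)$.

Let $F_0$ be the field of $\partial$-constants in $F$. It contains the coefficients of the monic minimal polynomial of $w$ over $F$, so $F_0\neq\mathbb C$. As a field of constants, it is linearly disjoint from the differential subfield $K$ over $\mathbb C$. Thus $F_0$ is the function field of a smooth projective complex curve $X_0$.

For nonconstant $\varphi\in F_0$, write $\omega=\psi\,d\varphi$ with $\psi\in F$. Since $\partial\omega=0$, we have $\psi\in F_0$. So $\omega$ is a meromorphic form on $X_0$. Evaluating it on the $K$-derivation $\partial_0-\partial$ gives

$$
y-u=\psi\,\partial_0\varphi.\tag{4}
$$

Next we count zeros and poles in (4). Let $X$ be the smooth projective curve over $K$ with function field $F$. It comes from the complex curve of $\mathbb C(y,A)$ by extension of scalars, and $\partial_0$ differentiates only the scalars. Therefore $\partial_0$ preserves the local ring at every point of $X$. At a point defined over $\mathbb C$, it annihilates a local parameter and so never lowers the order of a function. Every pole of $\omega$ on $X$ is such a point, being a pole of $y$ or of $A$.

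The inclusion $KF_0\subset F$ gives a finite map, of degree $\nu$, from $X$ to $X_0$ with scalars extended to $K$. Suppose $\mathfrak p\in X$ lies over a complex point $\mathfrak p_0$, with ramification index $e$. Let $k$ be the order of $\omega$ at $\mathfrak p_0$, and take $\varphi$ to be a local parameter there. If $k<0$, then $\mathfrak p$ is a pole of $\omega$. Thus (4) gives

$$
\operatorname{ord}_{\mathfrak p}(y-u)\ge
\begin{cases}ek,&k\ge0,\\ e(k+1),&k<0.\end{cases}
$$

At all other points of $X$, both $\varphi$ and $\psi$ are units, so the order of $y-u$ is nonnegative. Let $g$ be the genus of $X_0$ and $r$ the number of distinct poles of $\omega$ on $X_0$. Summing over $X$ yields

$$
0\ge\nu\,(2g-2+r).
$$

The function $x-A$ does not vanish at complex points, so every pole of $y$ is a pole of $\omega$. Hence $r\ge1$, which forces $g=0$ and $r\le2$. If $r=1$, then $\omega$ is exact, and so is $A\,dy=d(xy)-\omega$. By (D4) this contradicts the hypothesis. Thus $r=2$.

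Finally, choose the coordinate $\varphi$ on $X_0$ so that the two poles are at $0$ and $\infty$. The zeros and poles of $\varphi$ on $X$ are then complex points. So $\ell=\partial_0\varphi/\varphi$ has no poles and lies in $K$. By (4), $\ell\neq0$ and

$$
\frac{d\varphi}{\varphi}=\frac{\ell\,(x-A)}{y-u}\,dy.
$$

Applying $\partial_0$ to the left side gives $d\ell=0$. The right side then gives

$$
\frac{\ell'}{\ell}+\frac1{x-A}+\frac{u'}{y-u}=0.
$$

Hence $A$ is a rational function of $y$ of degree at most one. Its coefficients can be taken complex because $\partial_0A=0$. It is not affine, since it has no algebraic primitive. ∎

### C. The criterion

**Proposition 3 (Solvability criterion).** *Let the density $f$ be algebraic on a bulk interval $J$.*

*(a) The capacity is first-order solvable on $J$ if and only if $am+bn$ is algebraic for some complex pair $(a,b)\ne(0,0)$.*

*(b) The capacity is explicit on $J$ if and only if $m$ is algebraic or, for some complex constants $c,c_0,c_1$,*

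$$
f(\lambda)=\frac{\lambda}{(1-c\lambda)(c_0+c_1\lambda)^2}.\tag{5}
$$

*Proof.* If $m$ is algebraic, then $(m/t^2)\,t'=-1$ is an inversion step, and one integration gives $\mathsf C$. Both statements then hold. Assume from now on that $m$ is not algebraic.

The closed forms

$$
\omega_m=dm+f(t)\,dt,\qquad \omega_n=dn+\frac{f(t)}t\,dt
$$

are horizontal by (3) and (D3). Applying $d$ to $x=m/t-n$ gives

$$
\frac{\omega_m}{t}-\omega_n=\frac m{t^2}\,dt.
$$

They therefore vanish together only if $t\in K$, and Lemma 1 applies to them.

(a) If $\mathsf C$ is first-order solvable, there is a critical step. By (D2), $a\omega_m+b\omega_n=0$ at that step for a nonzero complex pair $(a,b)$. Thus

$$
(a+b/t)f\,dt=-d(am+bn).
$$

By (D4), $(a+b/t)f$ has an algebraic primitive, so $am+bn$ is algebraic.

Conversely, suppose such a pair exists. Then $b\ne0$, so $A=cm-n$ is algebraic for some $c\in\mathbb C$. Put $y=t/(1-ct)$. Equations (2) and (3) become

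$$
m=y(x-A),\qquad f=y\,\frac{dA}{dt},\qquad (x-A)\,y'=-y.\tag{6}
$$

The last equation is a first-order step. It produces $y$, hence $t$, and an integration gives $\mathsf C$.

(b) If $\mathsf C$ is explicit, then (6) holds by part (a), and some critical step is an inversion step. By (6), $\omega_m=(x-A)\,dy$. The form $h(w)\,dw$ of the step is nonzero, and it is horizontal by (D3). By (D2) it equals $\omega_m$ after $h$ is multiplied by a constant.

As functions of $y$, we have $dm/dy=-y\,dA/dy$, so $m=-yA+\int A\,dy$. Hence $A$ has no algebraic primitive. Lemma 2 gives $A=\gamma+\alpha/(y-y_0)$, and then

$$
f(t)=\frac{-\alpha t}{(1-ct)\big((1+cy_0)t-y_0\big)^2},
$$

which has the form (5).

Conversely, assume (5). Then $A=cm-n$ has derivative $(c_0+c_1t)^{-2}$, so it is a Möbius function of $t$, and hence of $y$. It is not affine in $y$, because $m$ is not algebraic. Write $A=\gamma+\alpha/(y-y_0)$ and put $w=-(x-\gamma)(y-y_0)/\alpha$. By (6),

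$$
\Big(1+\frac1w\Big)w'=\frac{y_0}{\alpha}+\frac1{x-\gamma}.
$$

This is an inversion step, so $\mathsf C$ is explicit. ∎

Both alternatives in (b) occur. For the uniform law on $(0,1)$, we have $m=1-t$ and $1/t=-W_{-1}(-e^{-1-x})$. A density proportional to $1/\lambda$ has the form (5), although its $m$ is logarithmic. An interior cutoff is therefore not in itself an obstacle to an explicit capacity.

## IV. Full-CSI capacity of large MIMO channels

The criterion reduces solvability to a question about primitives of algebraic functions. This section answers that question by comparing the branches of the Stieltjes transform.

### A. Branches of the Stieltjes transform

Let $\mu$ be compactly supported with algebraic Stieltjes transform $s$, and write $\mathrm j=\sqrt{-1}$. Away from finitely many real points, $s$ has analytic boundary values $s_\pm$ from above and below. They are conjugate over $\mathbb C(z)$, and

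$$
f=\frac{s_+-s_-}{2\pi\mathrm j}.
$$

The support is thus a finite union of bulk intervals and points. On each bulk interval $f$ is algebraic. It is not rational, since conjugates have equal traces and so cannot differ by a nonzero rational function. In particular, (5) never holds.

Fix $(a,b)\neq(0,0)$. Call two conjugates $s_i,s_k$ of $s$ *equivalent* if $(a+b/z)(s_i-s_k)$ has an algebraic primitive. The Galois group over $\mathbb C(z)$ preserves this equivalence relation, because it commutes with $d/dz$. On a bulk interval, $am+bn$ is algebraic exactly when $s_+$ and $s_-$ are equivalent.

**Lemma 4 (Algebraic combinations).** *For the law (1), suppose that $am+bn$ is algebraic on a bulk interval, with $(a,b)\ne(0,0)$. Then $p=1$, $\beta=1$ and $ab\ne0$.*

*Proof.* We first show that all $p+1$ roots of $Z(s)=z$ are equivalent. The stabilizer of the class of $s_+$ fixes a field between $\mathbb C(z)$ and $\mathbb C(s_+)$. By Lüroth's theorem, $Z=Z_1\circ Z_2$ for rational functions $Z_1,Z_2$. Here $\deg Z_2\ge2$ is the size of a class and $\deg Z_1$ is the number of classes.

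Suppose $\deg Z_1\ge2$. Normalize $Z_2(\infty)=\infty$, so that $Z_1(\infty)=0$. The poles of $Z_1$ are simple because those of $Z$ are. Hence

$$
Z=\sum_kT_k,\qquad T_k=\frac{r_k}{Z_2-v_k}.
$$

The $T_k$ vanish at infinity and have disjoint sets of poles. Each is therefore the sum of $\deg Z_2$ of the partial fractions in (1).

Let $T_0$ contain the term $-1/s$, and let $T_1$ be another summand. Then $dT_1/ds<0$ on the real line away from its poles. Since $1/T_0$ is an affine function of $1/T_1$, the function $T_0^{-2}\,dT_0/ds$ is a real multiple of $T_1^{-2}\,dT_1/ds$. So $dT_0/ds$ does not change sign. But it is positive near $0$ and negative near any other pole of $T_0$. This contradiction shows that there is only one class.

By (1), the sum of the roots is $(\beta-1)/z-\sum_i\tau_i$. The mean of the functions $(a+b/z)s_k$ is therefore a Laurent polynomial. Let $\kappa$ be its coefficient of $z^{-1}$. Each $(a+b/z)s_k$ differs from this mean by the derivative of an algebraic function. Such a derivative has no $z^{-1}$ term in any Puiseux expansion at $0$ or $\infty$. Hence every branch of $(a+b/z)s$ has $z^{-1}$ coefficient $\kappa$ at both points.

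At infinity the branches are $s=-1/z+O(z^{-2})$ and $s=-\tau_i+\beta_i/z+O(z^{-2})$. They give

$$
\kappa=-a,\qquad b\tau_i=a(1+\beta_i)\quad(1\le i\le p).
$$

Thus $ab\ne0$, and we may take $b=1$.

If $Z$ had a finite zero $\zeta$, some branch would tend to $\zeta$ as $z\to0$. This would give $\zeta=\kappa=-a$. However,

$$
Z(-a)=\frac1a+\sum_{i=1}^p\frac{\beta_i}{a\beta_i}=\frac{p+1}{a}\neq0.
$$

So $Z$ has no finite zero. For $p\ge2$ it has a zero between two consecutive poles $-\tau_i$. For $p=1$ and $\beta\ne1$ it vanishes at $\tau_1/(\beta-1)$. Only $p=\beta=1$ remains. ∎

### B. The square ratio as the only first-order solvable case

For $p=\beta=1$, rescale the SNR so that $\tau_1=1$. With $t=4\sin^2\theta$, the integrals in [4] read

$$
\pi m=\pi-2\theta-\sin2\theta,\qquad \pi n=\cot\theta-\frac\pi2+\theta.\tag{7}
$$

Hence $m+2n$ is algebraic. Put $q=e^{2\mathrm j\theta}$, so that $t=2-q-1/q$. The power constraint (2) becomes

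$$
\pi-2\theta=R(q),\qquad R(q)=\frac{2\pi xt+6\sin2\theta}{t+2}.\tag{8}
$$

The function $R$ is rational in $q$ over $\mathbb C(x)$, with poles at $q=2\pm\sqrt3$. We can now state the main result.

**Proposition 5 (Large Rayleigh channels).** *Consider the channel of Section II-A on any bulk interval.*

*(a) The capacity is first-order solvable if and only if $\beta=1$ and $p=1$.*

*(b) The capacity is not explicit. It lies in no tower of linear, inversion and Lambert–Kepler steps.*

*Proof.* Part (a) follows from Proposition 3(a), Lemma 4 and (7). It implies (b) except when $p=\beta=1$.

In that case $m$ is not algebraic, by Lemma 4. A tower as in (b) would give a critical step of inversion or Lambert–Kepler type, by Lemma 1. The proof of Proposition 3(b) shows that a critical inversion step forces (5), which is impossible. So the step is of Lambert–Kepler type.

The form $dP/P-dQ$, with $P=P(w)$ and $Q=Q(w)$, is horizontal. It is nonzero because it has nonzero residues. From (7) and (8),

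$$
\pi m=R-\sin2\theta,\qquad \pi f\,dt=-\mathrm j\,\frac{dq}q+d(\sin2\theta).
$$

Therefore (D2) gives a constant $c\neq0$ with

$$
\mathrm j\pi\omega_m=\frac{dq}q+\mathrm j\,dR=c\Big(\frac{dP}P-dQ\Big).
$$

Compare residues on the curve with function field $K(q,w)$. At every point, $\operatorname{ord}q=c\operatorname{ord}P$. So $c=k/l$ for nonzero integers $k,l$, and $P^k/q^l$ is a nonzero element of $K$. The logarithmic terms then cancel, leaving $cQ+\mathrm jR\in K$.

Choose points of the curve with $q=2+\sqrt3$ and $q=2-\sqrt3$. Both are poles of $R$, and hence of $Q$. At these points $P^k$ takes two different finite nonzero values, so $w$ takes different values there. Thus $Q$ has two poles that are neither zeros nor poles of $P$. This contradicts the definition of the step. ∎

Call an analytic parametrization $(x(\theta),\mathsf C(\theta))$ of an arc of the capacity curve a *single-angle formula* if two conditions hold: $x$ is algebraic over $\mathbb C(\theta,e^{\mathrm j\theta})$, and $\mathsf C$ is first-order solvable as a function of $\theta$. The formula of [4] is an example. The definition places no condition on how $\theta$ is related to the cutoff.

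**Corollary 6 (Single-angle formulas).** *For the channel of Section II-A, a single-angle formula exists on part of a bulk interval if and only if $\beta=1$ and $p=1$.*

*Proof.* Existence is the result of [4]. Conversely, take such a formula and work near a point where $dx/d\theta\neq0$. The algebraic closure of $\mathbb C(\theta,e^{\mathrm j\theta})$ contains $x$ and $dx/d\theta$, so it is stable under $d/dx$. It has transcendence degree one over $\mathbb C(x)$ and is reached by one first-order step. The derivations $d/dx$ and $d/d\theta$ differ by a factor in this field, so each further step in $\theta$ is a step of the same type in $x$. Proposition 5(a) now applies. ∎

In this sense the second angle in the non-square formulas of [3] is unavoidable. A hard edge is also not enough for a single-angle formula, since the square channels with $p\ge2$ have one.

### C. Other limiting spectra

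The failure of explicit formulas extends beyond (1). The argument is a relative of Newton's theorem that the area cut from a smooth oval is not algebraic [17]. A *band* is a connected component of the support that is not a single point.

**Proposition 7 (Algebraic spectra).** *Let $\mu$ be a compactly supported law on $[0,\infty)$ with algebraic Stieltjes transform. Every band contains a bulk interval on which the capacity is not explicit. If the interior of the band is itself a bulk interval, the conclusion holds on all of it.*

*Proof.* Divide the band into finitely many bulk intervals and points, using a single interval when possible. By Proposition 3(b), it suffices to show that $m$ cannot be algebraic on all of these intervals. Suppose that it is.

Use the equivalence of Section IV-A with $(a,b)=(1,0)$, and let $T$ be the mean of the class of $s$. Every automorphism fixing $s$ fixes $T$, so $T\in\mathbb C(z,s)$. The difference $s-T$ has an algebraic primitive $V$, which by averaging can also be taken in $\mathbb C(z,s)$. Thus

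$$
s=T+\frac{dV}{dz},
$$

with $T$ and $V$ single-valued and meromorphic off the support.

On each bulk interval of the band, $s_+$ and $s_-$ belong to the same class, so $T$ has no jump. Being algebraic, $T$ is then meromorphic in a neighborhood of the band. Its residue at a point $\lambda$ equals the coefficient of $(z-\lambda)^{-1}$ in the Puiseux expansion of $s$, which is $-\mu(\{\lambda\})$. Integrating $s$ around the band shows that the mass of the band equals the total mass of its atoms. This is impossible, since the band contains a bulk interval. ∎

Proposition 7 covers the doubly correlated and Rician-type models of [18], [19] when their correlation and line-of-sight Gram matrices have compactly supported limiting laws with algebraic Stieltjes transforms.

## V. Finite antenna counts

At finite size the square channel is again the exception, but it is now the harder case. The density is no longer algebraic, so we apply Lemma 1 directly.

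Let $\mathbf H$ have IID $\mathcal{CN}(0,1)$ entries. Under a long-term power constraint, the average total power $x$ and the ergodic capacity are given by (2), with $\mu$ the expected counting measure of the nonzero eigenvalues of $\mathbf H\mathbf H^*$ [6]. Put $N=\min\{N_{\rm t},N_{\rm r}\}$ and $\delta=|N_{\rm t}-N_{\rm r}|$. The density on $J=(0,\infty)$ is [1]

$$
f(\lambda)=\Pi(\lambda)e^{-\lambda},\qquad
\Pi(\lambda)=\lambda^\delta\sum_{k=0}^{N-1}\frac{k!}{(k+\delta)!}\big[L_k^\delta(\lambda)\big]^2,
$$

where $L_k^\delta$ is a Laguerre polynomial. Note that $\Pi(0)\ne0$ exactly when $\delta=0$.

**Proposition 8 (Finite arrays).** *Consider the IID Rayleigh channel with full CSIT and a long-term power constraint. If $N_{\rm t}\neq N_{\rm r}$, the ergodic capacity is explicit. If $N_{\rm t}=N_{\rm r}$, it is not first-order solvable on any SNR interval.*

*Proof.* Put $\varepsilon=e^{-t}$ and $E=\int_t^\infty e^{-\lambda}\lambda^{-1}d\lambda$. Integration by parts shows that $m$ is $\varepsilon$ times a nonzero polynomial in $t$, and that

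$$
x=\rho(t)\,\varepsilon-\Pi(0)E
$$

for a rational function $\rho$.

If $\delta>0$, then $x=\rho(t)e^{-t}$. Hence $\big(\rho^{-1}d\rho/dt-1\big)t'=1/x$, which is an inversion step. One integration gives $\mathsf C$.

Let $\delta=0$. Then $\varepsilon,E\in\mathbb E$, and $m$ is not algebraic. Define

$$
\omega_1=\frac{d\varepsilon}{\varepsilon}+dt,\qquad
\omega_2=dE+\frac{\varepsilon}{t}\,dt-E\,\omega_1.
$$

The form $\omega_1$ is closed and horizontal. Using $E'=-\varepsilon t'/t$, we find $D(dE+\varepsilon\,dt/t)=E'\omega_1$. So $\omega_2$ is horizontal as well.

Suppose $t\notin K$. If $\omega_1$ vanished in $\Omega_K$, then $K(t,\varepsilon)$ would be the function field of a curve. On that curve $dt$ has a multiple pole, while $d\varepsilon/\varepsilon$ has only simple poles. Hence $\omega_1\neq0$, and Lemma 1 applies with $\mathcal H=\{\omega_1\}$.

If $\mathsf C$ were first-order solvable, then $\omega_2=c\,\omega_1$ at a critical step, with $c\in\mathbb C$. The element $v=(E+c)/\varepsilon$ would be algebraic over $K(t)$ and would satisfy $dv=(v-1/t)\,dt$. Averaging its conjugates gives a solution in $K(t)$ of

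$$
\frac{dv}{dt}-v=-\frac1t.
$$

If $v$ is regular at $t=0$, so is the left side. If $v$ has a pole there, the left side has a pole of order at least two. Both cases are impossible. ∎

The square case includes the single-antenna Rayleigh channel of Goldsmith and Varaiya [5].

## VI. Concluding remarks

The single-angle formula of [4] cannot be improved in either of the two directions studied here. Its parameter cannot be eliminated by any finite nesting of linear, inversion and Lambert–Kepler steps. Within the transmit-correlated family (1), no other channel has a formula of the same kind while the cutoff lies inside the spectrum. For this family, the capacity is explicit precisely on the SNR ranges where the cutoff lies in a spectral gap.

These bounds concern exact formulas built by the steps of Section II-C. They do not exclude infinite series, contour integrals with the SNR as a parameter, or approximations. Proposition 8 uses the long-term power constraint, and the finite-size problem with a per-realization constraint is not settled here.
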